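\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\qe}[3]{(#1 \sim #2)\,\sharp\,#3}
\newcommand{\pr}[2]{\langle #1, #2 \rangle}
\newcommand{\below}{\sqsubseteq}
\newcommand{\atleast}{\sqsupseteq}
\newcommand{\nbelow}{\not\sqsubseteq}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Congruence Closure over Finite Lattices of Similarity Degrees:\\
Polynomial or Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Similarity-based Qualified Logic Programming} (briefly, $SQLP$) takes its
similarity degrees from an arbitrary bounded lattice $\D$, but only symbols can
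be declared similar. We allow finitely many declarations between ground terms,
and ask which degree they force between two given ground terms. With two degrees
this is congruence closure. We classify the problem for every finite $\D$. If
constructors must preserve similarity, it is polynomial for distributive $\D$
and undecidable for all other $\D$. If constructors must also reflect
similarity, as they do in $SQLP$, it is undecidable when $\D$ satisfies an
efficiently testable condition that we call \emph{regenerativity}, and
polynomial otherwise. The two boundaries differ already at the five-element
pentagon. In each undecidable case one suitable signature and one set of
declarations suffice. We also show that the quantifier-free logic of equality
over a class of bounded lattices, with equality read as a similarity preserved
by the function symbols, is decidable exactly when all the lattices are
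distributive. Under this reading, quantifier-free orthologic and quantum logic
with equality are undecidable.
\end{abstract}

\section{Introduction}

Similarity-based Logic Programming \cite{Ses02} replaces the equality of symbols
by a fuzzy equivalence with values in $[0,1]$. Qualified Logic Programming
\cite{RR08}, which descends from van Emden's quantitative deduction \cite{VE86},
replaces $[0,1]$ by a lattice $\D$ chosen by the user. Caballero,
Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{CRR08} combined both ideas in the
scheme $SQLP(\R,\D)$. They proved that a similarity relation $\R$ can be
compiled into ordinary qualified clauses for a predicate $\sim$, whatever the
lattice is.

Their relation $\R$ is given on symbols of equal arity and is extended to terms
position by position. A programmer can say that \texttt{lynx} resembles
\texttt{cat}, but not that \texttt{young(lynx)} resembles \texttt{kitten}. Later
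work has relaxed the scheme's restrictions in several ways: symbols of different
arities \cite{AP20}, several similarity relations at once \cite{DKMP20}, and
graded equations over a quantale \cite{EK24}. For ordinary equality, reasoning
from finitely many ground equations is \emph{congruence closure}, which takes
polynomial time \cite{Koz77,NO80,DST80}.

The aim of this paper is to determine which lattices support such reasoning. We
are given finitely many assumptions $\R(l,r) \atleast d$ about ground terms, and
we ask whether another such statement follows. Any complete interpreter for
similarity assumptions must answer this question, since it arises from a ground
goal for the program $p(X,X) \gets$. The answer depends on the law connecting
$\R$ with the constructors. We call $\R$ \emph{compatible} if
\[
\R(f(s_1,\dots,s_n),f(t_1,\dots,t_n)) \atleast
\R(s_1,t_1) \sqcap \dots \sqcap \R(s_n,t_n),
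\]
which is the usual law for a fuzzy congruence. We call it \emph{exact} if both
sides are equal, as in \cite{Ses02,CRR08}. Our results are the following.
\begin{itemize}
\item For exact similarities over a fixed finite $\D$, the problem is
undecidable if $\D$ is \emph{regenerative} (Definition \ref{def:regen}), and
polynomial otherwise (Theorem \ref{th:exact}).
\item For compatible similarities over a fixed finite $\D$, the problem is
polynomial if $\D$ is distributive, and undecidable otherwise
(Theorem \ref{th:compatible}).
\item With equality read as a compatible similarity, validity of ground sequents
over a class of bounded lattices is decidable iff all its members are
distributive (Theorem \ref{th:logic}). Sequents with a single disjunction
suffice for undecidability.
\end{itemize}
The algorithms accept any signature as part of the input. Each undecidability
proof uses one finite signature built for the purpose. In particular, five
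degrees, finitely many ground assumptions and no variables are enough for
similarity to be uncomputable. To our knowledge, neither classification was
known.

Section \ref{sec:domains} introduces the lattice conditions and the two
entailment problems. Section \ref{sec:exact} treats exact similarities. Section
\ref{sec:compatible} treats compatible ones, compares the results with earlier
work and gives an example. Section \ref{sec:concl} concludes.

\section{Qualification Domains and Similarity Assumptions}\label{sec:domains}

\subsection{Qualification Domains}

A \emph{qualification domain} \cite{RR08,CRR08} is a bounded lattice
$\D = \langle D,\below,\bot,\top\rangle$ together with an attenuation operation
$\circ$. The similarity axioms do not involve $\circ$. Moreover, every bounded
lattice admits such an operation: let $\top$ be neutral and let all other
products be $\bot$. We therefore treat qualification domains simply as bounded
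lattices.

The \emph{diamond} $M_3$ is the five-element lattice with three atoms. The
\emph{pentagon} $N_5$ has elements $0,a,b,c,1$, with $b \sqsubset c$,
$a \sqcup b = 1$ and $a \sqcap c = 0$. We use two classical facts \cite{DP02}. A
lattice is distributive iff it has no sublattice $M_3$ or $N_5$, and modular iff
it has no sublattice $N_5$. In a finite distributive lattice every
join-irreducible $j$ is \emph{join-prime}: $j \below d \sqcup e$ implies
$j \below d$ or $j \below e$.

\begin{definition}\label{def:regen}
A \emph{state} is a pair $(p,y) \in D^2$ with $p \nbelow y$. We call $p$ its
\emph{degree} and $y$ its \emph{floor}. A \emph{relay} is a finite rooted tree
whose nodes $v$ are labelled by states $(p_v,y_v)$ so that:
\begin{enumerate}
\item[(a)] $y_u \sqcap p_u = y_v \sqcap p_u$ whenever $u$ is a child of $v$;
\item[(b)] $p_v \below y_v \sqcup \bigsqcup\{p_u \mid u \text{ a child of } v\}$
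whenever $v$ is not a leaf;
\item[(c)] for every branch from the root to a leaf, the meet of the degrees of
its nodes lies below the floor of the root.
\end{enumerate}
$\D$ is \emph{regenerative} iff there is a finite non-empty set $S$ of states
such that each member of $S$ labels the root of a relay all of whose leaves are
labelled in $S$. \qed
\end{definition}

By (c), the root of a relay is never a leaf. Intuitively, floors are degrees
available for free. A relay rebuilds the degree of its root from those of its
leaves, although no single branch carries anything beyond the floor.

\begin{example}\label{ex:regen}
\begin{enumerate}
\item Suppose that $\D$ is not join-semidistributive, i.e.\
$m \sqcup p = m \sqcup q \neq m \sqcup (p \sqcap q)$ for some $m,p,q$. Put
$y = m \sqcup (p \sqcap q)$. The path labelled $(p,y),(q,y),(p,y)$ is a relay,
so $\D$ is regenerative with $S = \{(p,y)\}$. In $M_3$ one takes the three atoms
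for $p,q,y$.
\item The lattice of intervals of the chain $1<2<3<4$, including $\emptyset$, is
join-semidistributive. It is nevertheless regenerative, by the path labelled
$(\{2\},\{1\})$, $(\{3\},\{4\})$, $(\{2\},\{1\})$. \qed
\end{enumerate}
\end{example}

A finite lattice is \emph{lower bounded} (see \cite{FJN95}) iff its
join-irreducibles can be given ranks in $\mathbb{N}$ with the following
property. Whenever a join-irreducible $j$ is below $\bigsqcup X$ but below no
member of $X$, it is below a join of join-irreducibles of smaller rank, each of
which is below some member of $X$. Finite distributive lattices are lower
bounded. So is $N_5$, with rank $0$ for $a,b$ and rank $1$ for $c$.

\begin{proposition}\label{prop:lattices}
Let $\D$ be finite.
\begin{enumerate}
\item Whether $\D$ is regenerative can be tested in time polynomial in $|D|$.
\item If $\D$ is lower bounded, then it is not regenerative.
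\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item By (a), the meet of a branch is below the floor of the root iff it is
below the floor of the leaf. Given $S$, consider the triples $(p,y,e)$ where
$(p,y)$ is a state and $e \below p$ records the meet of the degrees seen so far.
Let $Q$ be the least set containing such a triple whenever $(p,y) \in S$ and
$e \below y$, and also whenever
\[
p \below y \sqcup \bigsqcup\{p' \mid (p',y',e \sqcap p') \in Q
\text{ for some } y' \text{ with } y' \sqcap p' = y \sqcap p'\}.
\]
Then $(p,y)$ labels the root of a relay with leaves in $S$ iff $(p,y,p) \in Q$.
Start with the set of all states and repeatedly delete those failing this test.
$\D$ is regenerative iff some state survives.

\item Suppose that $S$ exists, and fix one relay for each of its members. Call a
join-irreducible $j$ \emph{live} at a node $v$ if $j \below p_v$ and
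$j \nbelow y_v$. Every node has a live element. Choose $j$ of least rank among
all those that are live somewhere.

Let $j$ be live at an inner node $v$. Assume that $j$ is below the degree of no
child. By (b) it is below a join of join-irreducibles of smaller rank, each
below $y_v$ or below the degree of a child. One of them is not below $y_v$. By
(a) it is live at a child, against the choice of $j$. So $j$ is below the degree
of a child, and by (a) it is live there.

It follows that $j$ is live at some leaf, hence at the root of some relay, hence
along an entire branch of that relay. This contradicts (c). \qedhere
\end{enumerate}
\end{proof}

\subsection{Similarity Assumptions}

A \emph{$\D$-valued similarity} on a set $X$ is a map $\R : X^2 \to D$
satisfying $\R(x,x) = \top$, $\R(x,x') = \R(x',x)$ and
$\R(x,x'') \atleast \R(x,x') \sqcap \R(x',x'')$. Equivalently, every \emph{cut}
$\R_d = \{(x,x') \mid \R(x,x') \atleast d\}$ is an equivalence relation. Cuts
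shrink as $d$ grows, and
\begin{equation}\label{eq:cuts}
\R_d \cap \R_e = \R_{d \sqcup e}.
\end{equation}

Let $\Sigma$ be a finite signature of constructors, and let $T$ be its algebra
of ground terms. All terms in this paper are ground. Compatible and exact
similarities on a $\Sigma$-algebra are defined as in the introduction. Thus $\R$
is compatible iff all its cuts are congruences.

\begin{definition}
An \emph{assumption} is an expression $\qe{s}{t}{d}$ with $s,t \in T$ and
$d \in D$. It \emph{holds} in $\R$ iff $\R(s,t) \atleast d$. For a finite set
$\Gamma$ of assumptions, we write $\Gamma \models_c \qe{s}{t}{d}$ (resp.\
$\Gamma \models_e \qe{s}{t}{d}$) iff $\qe{s}{t}{d}$ holds in every compatible
(resp.\ exact) $\D$-valued similarity on $T$ in which $\Gamma$ holds. The
problems of deciding these relations are \emph{compatible entailment} and
\emph{exact entailment} over $\D$. \qed
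\end{definition}

A compatible or exact similarity on any $\Sigma$-algebra induces one of the same
kind on $T$, by evaluating terms. So countermodels can be built on any algebra.

The similarities between ground terms in \cite{CRR08} are a special case. Write
$f(t_1,\dots,t_n)$ as $\mathit{ap}_n(f,t_1,\dots,t_n)$, with $f$ now a constant,
and assume $\qe{f}{g}{\R(f,g)}$ for all symbols $f,g$. The least exact
similarity satisfying these assumptions is the positionwise extension of $\R$.

We shall need the following standard description of congruence closure
\cite{Koz77,NO80}. We abbreviate $f(u_1,\dots,u_n)$ as $f(\bar u)$, allowing
$n = 0$.

\begin{lemma}\label{lem:cc}
Let $U \subseteq T$ be closed under subterms. Let $\approx$ be an equivalence on
$U$ such that $f(\bar u) \approx f(\bar v)$ whenever both terms are in $U$ and
$u_i \approx v_i$ for all $i$. Let $\equiv$ be the congruence on $T$ generated
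by $\approx$. Then:
\begin{enumerate}
\item The restriction of $\equiv$ to $U$ is $\approx$.
\item If $f(\bar s)$ is congruent to a member of $U$, then there is
$f(\bar u) \in U$ with $s_i \equiv u_i$ for all $i$.
\item Otherwise, every term congruent to $f(\bar s)$ is of the form $f(\bar t)$
with $s_i \equiv t_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Evaluate terms bottom-up. If the arguments of $f(\bar s)$ have values
$e_1,\dots,e_n$, and some $f(\bar u) \in U$ has arguments whose
$\approx$-classes are $e_1,\dots,e_n$, then the value is the class of
$f(\bar u)$. Otherwise it is the formal expression $f(e_1,\dots,e_n)$. The
hypothesis on $\approx$ makes this well defined. By induction, members of $U$
evaluate to their own classes, and terms with equal values are congruent. Hence
$\equiv$ is equality of values, and the three items follow.
\end{proof}

\section{Reasoning with Exact Similarities}\label{sec:exact}

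\subsection{Closing a Fuzzy Set under Similarity}

Let $\D$ be finite and let $\R$ be a similarity on $X$. For $z : X \to D$ define
\[
(\R z)(x) = \bigsqcup_{x' \in X} \bigl(\R(x,x') \sqcap z(x')\bigr).
\]
This operator is monotonic, and $z \below \R z$. We call $z$ \emph{closed} if
$\R z = z$. In that case $\R(x,x') \sqcap z(x) = \R(x,x') \sqcap z(x')$ for all
$x,x'$. Over a distributive lattice $\R z$ is always closed. In general the
operator has to be iterated, and the next lemma bounds the number of rounds.

\begin{lemma}\label{lem:depth}
If $\D$ is finite and not regenerative, then there is a number $m$, depending
only on $\D$, such that $\R^m z$ is closed for all $X$, $\R$ and $z$.
\end{lemma}

\begin{proof}
Otherwise there are, for each $n$, data $X_n,\R^{(n)},z^{(n)}$ such that the
$n$-th and $(n+1)$-th iterates of $z^{(n)}$ differ at some point. Fix a
non-principal ultrafilter on $\mathbb{N}$. Every sequence in $D$ has a limit,
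namely the value that it takes on a set in the ultrafilter. Limits commute with
$\sqcap$ and $\sqcup$.

On $X = \prod_n X_n$ let $\R$ be the limit of the $\R^{(n)}$, which is a
similarity. For $j \in \mathbb{Z}$ let $z_j : X \to D$ be the limit of the
$(n+j)$-th iterates of $z^{(n)}$, which exist for almost all $n$. The join
defining the operator is always attained on $|D|$ points. Choosing such points
in each coordinate gives $z_{j+1} \below \R z_j$, and the reverse inequality
holds coordinatewise. So $z_{j+1} = \R z_j$ for all $j \in \mathbb{Z}$. Moreover
$z_1 \neq z_0$.

The values $z_j(x)$ increase with $j$. Let $y(x)$ be the least of them. Then $y$
is closed, because for every $j$
\[
\R(x,x') \sqcap y(x') \below \R(x,x') \sqcap z_{j-1}(x') \below z_j(x).
\]
Call $(p,x,j)$ \emph{active} if $p \below z_j(x)$ and $p \nbelow y(x)$, and give
it the label $(p,y(x))$. Let $S$ be the set of all these labels. It is non-empty
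because $z_1 \neq z_0$.

Given an active $(p,x,j)$, write $z_j(x)$ as a finite join of elements
$p_i = \R(x,x_i) \sqcap z_{j-1}(x_i)$. Take as its children the triples
$(p_i,x_i,j-1)$ with $p_i \nbelow y(x)$. Since $y$ is closed,
$p_i \sqcap y(x_i) = p_i \sqcap y(x)$. Thus the children are active, and
conditions (a) and (b) of Definition \ref{def:regen} hold. There is at least one
child, since $p \nbelow y(x)$.

Choose $k \geq 1$ with $z_{j-k+1}(x) = y(x)$, and expand $(p,x,j)$ to depth $k$.
If a branch ends in $(p',x',j-k)$, then by transitivity the meet of its degrees
is below
\[
\R(x,x') \sqcap z_{j-k}(x') \below z_{j-k+1}(x) = y(x).
\]
So (c) holds too, and $S$ shows that $\D$ is regenerative.
\end{proof}

\subsection{A Saturation Procedure}\label{sec:saturation}

Let $\D$ be finite. Fix $\Gamma$ and a query $\qe{s_0}{t_0}{d_0}$, and let $O$
be the set of all their subterms. For a finite set $U \supseteq O$ closed under
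subterms, define:
\begin{itemize}
\item $\R^U$, the least similarity on $U$ that satisfies $\Gamma$ and satisfies
the exact law for all pairs $f(\bar u), f(\bar v) \in U$;
\item $y^U$, the least $\R^U$-closed map $U \to D$ that has value $\top$ on $O$.
\end{itemize}
Each defining condition says that a table entry is above a constant or above a
meet of other entries. So both tables exist, and they are computed in polynomial
time by raising entries until all conditions hold. Every exact similarity
satisfying $\Gamma$ is above $\R^U$ on $U$. Likewise, $\R^{U'}$ is above $\R^U$
on $U$ when $U \subseteq U'$.

Classical congruence closure would stop at $U = O$. This is incomplete here (see
Subsection \ref{sec:example}), so we add terms.

\begin{definition}
A \emph{defect} of $U$ consists of degrees $a,b$, terms $u = f(\bar u)$ and
$v = f(\bar v)$ in $U$, and terms $w_1,\dots,w_n \in U$, such that:
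\begin{enumerate}
\item $y^U(u) \atleast a$ and $y^U(v) \atleast b$;
\item $\R^U(w_i,u_i) \atleast a$ and $\R^U(w_i,v_i) \atleast b$ for all $i$;
\item no $w \in U$ with root $f$ has both $\R^U(w,u) \atleast a$ and
$\R^U(w,v) \atleast b$.
\end{enumerate}
\emph{Saturation} starts with $U = O$. As long as there is a defect, it adds the
term $f(w_1,\dots,w_n)$ to $U$. At the end it accepts iff
$\R^U(s_0,t_0) \atleast d_0$. \qed
\end{definition}

Terms are stored with shared subterms. A defect can be found in polynomial time,
because the $w_i$ can be searched for independently.

\begin{lemma}\label{lem:termination}
If $\D$ is not regenerative, saturation stops after polynomially many steps.
\end{lemma}

\begin{proof}
We give names to similarity classes. A \emph{name} of degree $d$ and height $0$
is a pair $(d,o)$ with $o \in O$. A name of degree $d$ and height at most $j+1$
is a name of that degree and height at most $j$, or a pair $(d,N)$, where $N$ is
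a set of at most $|D|$ names of height at most $j$ whose degrees have join above
$d$. With $m$ as in Lemma \ref{lem:depth}, the number $M$ of names of height at
most $m$ is polynomial in $|O|$.

A term $u \in U$ \emph{fits} $(d,o)$ if $\R^U(u,o) \atleast d$. It fits $(d,N)$
if $\R^U(u,u') \atleast d$ for some $u' \in U$ that fits every member of $N$.
Fitting persists as $U$ grows. It has two more properties.

First, two terms that fit one name of degree $d$ are related by $\R^U_d$. This
follows by induction on the height, using (\ref{eq:cuts}) and transitivity.

Second, if $y^U(u) \atleast d$, then $u$ fits a name of degree $d$ and height at
most $m$. To see this, let $z_0$ be $\top$ on $O$ and $\bot$ elsewhere, and let
$z_{j+1} = \R^U z_j$, so that $y^U = z_m$. We show that $z_j(u) \atleast d$
gives a name of height at most $j$. For $j = 0$, either $u \in O$ or
$d = \bot$, and the claim is clear. For the step, $z_{j+1}(u)$ is a join of at
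most $|D|$ elements $d_i = \R^U(u,u_i) \sqcap z_j(u_i)$. By induction $u_i$ fits
a name of degree $d_i$, and by transitivity $u$ fits it as well. Take these
names as $N$.

Charge each repaired defect to the triple consisting of $f$, a name of degree
$a$ fitted by $u$, and a name of degree $b$ fitted by $v$. After the repair the
new term has root $f$ and fits both names. By the first property it violates
item 3 for any later candidate with the same triple. Hence there are at most
$|\Sigma| M^2$ steps.
\end{proof}

The next lemma is needed to show that a set without defects is large enough.

\begin{lemma}\label{lem:shape}
For every $U$ as above:
\begin{enumerate}
\item $y^U(f(\bar u)) \below y^U(u_i)$ for all $f(\bar u) \in U$ and all $i$.
\item $\R^U(u,v) \below y^U(u)$ whenever $u,v \in U$ have different roots.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y'(u)$ be the meet of $y^U$ over all subterms of $u$, including $u$ itself.
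Then $y' \below y^U$, and $y'$ is $\top$ on $O$. Define $\R'$ on $U$ by
recursion:
\[
\R'(f(\bar u),f(\bar v)) = \bigsqcap_i \R'(u_i,v_i), \qquad
\R'(u,v) = \R^U(u,v) \sqcap y'(u) \sqcap y'(v) \ \text{ for different roots}.
\]
For all $u,v \in U$ we have
\begin{gather}
\R^U(u,v) \sqcap y'(u) \sqcap y'(v) \below \R'(u,v) \below \R^U(u,v),
\label{eq:sandwich}\\
\R'(u,v) \sqcap y'(v) \below y'(u). \label{eq:closed}
\end{gather}
Both are immediate for different roots. For equal roots, (\ref{eq:sandwich})
follows by induction from the exact law for $\R^U$. The left side of
(\ref{eq:closed}) is then below $y^U(u)$, because $y^U$ is closed, and it is
below each $y'(u_i)$ by induction.

Clearly $\R'$ is reflexive and symmetric and obeys the exact law. It satisfies
$\Gamma$ by (\ref{eq:sandwich}). For transitivity put
$e = \R'(u,v) \sqcap \R'(v,w)$. If the three roots agree, use induction on the
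arguments. Otherwise the root of $v$ differs from that of $u$ or that of $w$, so
$e \below y'(v)$. Now (\ref{eq:closed}) gives $e \below y'(u) \sqcap y'(w)$.
Also $e \below \R^U(u,w)$, so $e \below \R'(u,w)$ by (\ref{eq:sandwich}).

By minimality $\R' = \R^U$, which proves item 2. Then (\ref{eq:closed}) says
that $y'$ is closed. By minimality $y' = y^U$, which proves item 1.
\end{proof}

\begin{lemma}\label{lem:extension}
If $U$ has no defect, then $\R^U$ extends to an exact similarity on $T$.
\end{lemma}

\begin{proof}
Let $\equiv_d$ be the congruence on $T$ generated by the cut $\R^U_d$. Lemma
\ref{lem:cc} applies to it. Call a term $s$ \emph{$d$-anchored} if
$s \equiv_d u$ for some $u \in U$ with $y^U(u) \atleast d$. Since $y^U$ is
closed, every $u \in U$ with $s \equiv_d u$ then has $y^U(u) \atleast d$. We
prove five claims.
\begin{enumerate}
\item[(i)] \emph{If $f(\bar s) \equiv_d f(\bar t)$, then $s_i \equiv_d t_i$ for
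all $i$.} If the two terms are congruent to a member of $U$, use items 1 and 2
of Lemma \ref{lem:cc} and the exact law on $U$. Otherwise use item 3.

\item[(ii)] \emph{The arguments of a $d$-anchored term are $d$-anchored.} This
follows from Lemma \ref{lem:cc}(2) and Lemma \ref{lem:shape}(1).

\item[(iii)] \emph{If $s \equiv_d t$ and their roots differ, both are
$d$-anchored.} By Lemma \ref{lem:cc}, each is congruent to a member of $U$ with
the same root as itself. Apply Lemma \ref{lem:shape}(2) to these members.

\item[(iv)] \emph{If $s$ is $a$-anchored and $b$-anchored, it is
$(a \sqcup b)$-anchored.} We use induction on $s = f(\bar s)$. By Lemma
\ref{lem:cc}(2) there are $u = f(\bar u)$ and $v = f(\bar v)$ in $U$ with
$s_i \equiv_a u_i$ and $s_i \equiv_b v_i$. They satisfy $y^U(u) \atleast a$ and
$y^U(v) \atleast b$. By (ii) and induction there are $w_i \in U$ with
$s_i \equiv_{a \sqcup b} w_i$. These data are not a defect. So some
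$w = f(\bar w') \in U$ satisfies $w \equiv_a u$ and $w \equiv_b v$. By (i),
$\R^U(w'_i,w_i)$ is above both $a$ and $b$, hence above $a \sqcup b$. Therefore
$s \equiv_{a \sqcup b} w$. Finally $y^U(w)$ is above both $a$ and $b$, since
$y^U$ is closed.

\item[(v)] \emph{If $s \equiv_a t$ and $s \equiv_b t$, then
$s \equiv_{a \sqcup b} t$.} For equal roots use (i) and induction. For different
roots, (iii) and (iv) give $u,v \in U$ with $s \equiv_{a \sqcup b} u$ and
$t \equiv_{a \sqcup b} v$. By Lemma \ref{lem:cc}(1), $\R^U(u,v)$ is above both
$a$ and $b$. So $u \equiv_{a \sqcup b} v$.
\end{enumerate}
Put $\R(s,t) = \bigsqcup\{d \mid s \equiv_d t\}$. By (v), the cut $\R_d$ is
$\equiv_d$ for every $d \neq \bot$. Thus $\R$ is a compatible similarity. It is
exact by (i), and it extends $\R^U$ by Lemma \ref{lem:cc}(1).
\end{proof}

\subsection{Regenerative Domains}\label{sec:regen}

By the Novikov--Boone theorem \cite{Boo59} there is a finitely presented group
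$G$ with undecidable word problem. We fix a presentation of $G$ as a monoid. It
has a finite alphabet $A$, closed under formal inverses $x \mapsto \bar x$, and
a finite set of \emph{relators} that includes all the words $\bar x x$. A word
$w \in A^*$ equals $1$ in $G$ iff it can be turned into the empty word
$\varepsilon$ by inserting and deleting relators. We use the letters as unary
constructors, and write $t \cdot x_1 \cdots x_n$ for $x_n(\cdots x_1(t)\cdots)$.

Ground assumptions can impose a relator at only finitely many terms. We shall
use relays to pass it on to all the others.

Let $\D$ be regenerative, not necessarily finite. Fix $S$ and one relay for each
member of $S$. Build a finite directed multigraph as follows.
\begin{itemize}
\item For each $\sigma \in S$ take a vertex with state $\sigma$, called a
\emph{hub}.
\item For each $\sigma \in S$ and $x \in A$ take a copy of the relay for
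$\sigma$. Direct its edges from children to parents and label them
$\varepsilon$. Identify each leaf with the hub that has the same state.
\item Add a \emph{root edge}, labelled $x$, from the root of this copy to the
hub $\sigma$.
\end{itemize}
Fix a hub $v_0$ and let $H$ be its connected component. Connectivity, paths and
cycles always ignore directions. The \emph{degree} of an edge $u \to v$ is
$p_u$. Every edge satisfies
\begin{equation}\label{eq:edge}
y_u \sqcap p_u = y_v \sqcap p_u.
\end{equation}

Write $+$ for symmetric difference. For a set $g$ of edges, let $\partial g$ be
the set of vertices incident with an odd number of edges of $g$. Our constants
are the members of the finite set
\[
K = \{(v,g) \mid v \text{ a vertex of } H,\ g \text{ a set of edges of } H,\
\partial g = \{v_0\} + \{v\}\}.
\]
We say that $(v,g)$ \emph{lies over} $v$, and we put
$\kappa_0 = (v_0,\emptyset)$. Let $\Gamma_S$ consist of these assumptions:
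\begin{enumerate}
\item[(F)] $\qe{\kappa \cdot x}{\kappa}{y_v}$, for $\kappa$ over $v$ and
$x \in A$;
\item[(E)] $\qe{(u,g)}{(v,g+\{e\}) \cdot z}{p_u}$, for $(u,g) \in K$ and each
edge $e : u \to v$ with label $z$;
\item[(R)] $\qe{\kappa \cdot r}{\kappa}{p_v}$, for $\kappa$ over a hub $v$ and
each relator $r$.
\end{enumerate}

\begin{lemma}\label{lem:derive}
If $w = 1$ in $G$, then
$\Gamma_S \models_c \qe{\kappa_0 \cdot w}{\kappa_0}{p_{v_0}}$. This remains true
if the relays are relabelled by elements of any bounded lattice, provided that
(b) holds and each root and leaf keeps the same label as its hub.
\end{lemma}

\begin{proof}
Let $\R$ be compatible and satisfy $\Gamma_S$. Call a word $w'$ \emph{good at
$v$} if $\R(\kappa \cdot w'r, \kappa \cdot w') \atleast p_v$ for all $\kappa$
over $v$ and all relators $r$.

Let $e : u \to v$ have label $z$, and let $w'$ be good at $u$. Every $\kappa$
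over $v$ has the form $(v,g+\{e\})$ with $(u,g) \in K$. As $\R_{p_u}$ is a
congruence, (E) gives
\begin{equation}\label{eq:pass}
\R(\kappa \cdot zw'r, \kappa \cdot zw') \atleast p_u.
\end{equation}

We show that every word is good at every hub. For $\varepsilon$ this is (R).
Suppose that $w'$ is good at all hubs, and go up each copy of a relay. Let $v$
be an inner node at whose children $w'$ is good, and let $\kappa$ lie over $v$.
Then $\R(\kappa \cdot w'r, \kappa \cdot w')$ is above $y_v$ by (F), and above
the degree of each child by (\ref{eq:pass}). By (b), $w'$ is good at $v$. So
$w'$ is good at all roots. Applying (\ref{eq:pass}) to the root edges, $xw'$ is
good at all hubs for every $x \in A$.

By compatibility, inserting or deleting a relator anywhere in $w$ does not
change the $\R_{p_{v_0}}$-class of $\kappa_0 \cdot w$. Conditions (a) and (c)
and the requirement $p \nbelow y$ were not used.
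\end{proof}

\begin{lemma}\label{lem:model}
There is an exact similarity $\R$ satisfying $\Gamma_S$ such that
$\R(\kappa_0 \cdot w,\kappa_0) = y_{v_0}$ whenever $w \neq 1$ in $G$.
\end{lemma}

\begin{proof}
Let walks in $H$ transport elements of $G$. Crossing an edge with label $z$
sends $t$ to $zt$ in the forward direction, and to $z^{-1}t$ in the backward
direction. For $d \in D$ let $H_d$ be the subgraph with all the vertices and
with the edges of degree above $d$. By (\ref{eq:edge}), $d \sqcap y_v$ is
constant on each component of $H_d$. Call a component \emph{low} if
$d \below y_v$ on it, and \emph{high} otherwise.

\emph{In a high component, transport depends only on the endpoints of a walk.}
Indeed, consider a simple cycle through a root edge. Inner nodes of a relay copy
meet no edges from other copies, so the cycle runs from the root down an entire
branch. If the cycle lies in $H_d$, then (c) puts $d$ below the floor of the
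root, and the component is low. Thus the simple cycles of a high component use
only edges labelled $\varepsilon$. Hence all its closed walks act trivially.

Take the algebra $K \times G$, where the constant $\kappa$ denotes $(\kappa,1)$
and $(\kappa,t) \cdot x = (\kappa,tx)$. Let $\kappa = (u,g)$ and
$\kappa' = (v,h)$. Let $L(\kappa,\kappa')$ be the meet of the degrees of the
edges in $g+h$, which is $\top$ if $g = h$. Since $\partial(g+h) = \{u\}+\{v\}$,
the set $g+h$ contains a path from $u$ to $v$. Fix such a path
$\pi(\kappa,\kappa')$, empty if $u = v$. Define
\[
\R((\kappa,t),(\kappa',t')) =
\begin{cases}
L(\kappa,\kappa') & \text{if } \pi(\kappa,\kappa') \text{ transports } t
\text{ to } t',\\
L(\kappa,\kappa') \sqcap y_u & \text{otherwise.}
\end{cases}
\]

We check that each cut $\R_d$ is an equivalence. The condition
$L(\kappa,\kappa') \atleast d$ means that $g+h$ lies in $H_d$, and this is an
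equivalence on $K$. The constants of one class lie over a single component of
$H_d$, which contains the chosen paths between them. If this component is low,
$\R_d$ relates all the elements whose constants belong to the class. If it is
high, $\R_d$ relates two such elements iff the walks in the component transport
$t$ to $t'$. In both cases we get an equivalence. So $\R$ is a similarity.

Transport multiplies on the left, while constructors multiply on the right.
Therefore $\R$ is exact. It satisfies (F) because $L(\kappa,\kappa) = \top$. It
satisfies (E) because there $g+h = \{e\}$. It satisfies (R) because both sides
denote the same element. The last assertion is immediate from the definition.
\end{proof}

We can now classify exact entailment.

\begin{theorem}\label{th:exact}
Let $\D$ be a finite qualification domain. If $\D$ is not regenerative, exact
entailment over $\D$ is decidable in polynomial time. If $\D$ is regenerative,
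both exact and compatible entailment over $\D$ are undecidable, already for one
fixed set of assumptions over constants and unary constructors.
\end{theorem}

\begin{proof}
In the first case saturation runs in polynomial time by Lemma
\ref{lem:termination}. If it accepts, the query is entailed, since every exact
similarity satisfying $\Gamma$ is above $\R^U$. If it rejects, Lemma
\ref{lem:extension} gives a countermodel.

In the second case recall that $p_{v_0} \nbelow y_{v_0}$. By Lemmas
\ref{lem:derive} and \ref{lem:model}, $\Gamma_S$ entails
$\qe{\kappa_0 \cdot w}{\kappa_0}{p_{v_0}}$, in either sense, iff $w = 1$ in $G$.
\end{proof}

The exponent of the polynomial bound depends on $\D$. By Proposition
\ref{prop:lattices} the pentagon is on the polynomial side, and by Example
\ref{ex:regen} the diamond is on the undecidable side.

\section{Reasoning with Compatible Similarities}\label{sec:compatible}

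\subsection{Reducing Similarities to Cuts}

Over a distributive lattice, the cuts at join-irreducible degrees can be
computed independently of each other. For $j \in D$, let $\equiv^\Gamma_j$ be
the congruence generated by the pairs $(l,r)$ such that
$\qe{l}{r}{d} \in \Gamma$ for some $d \atleast j$.

\begin{lemma}\label{lem:distributive}
Let $\D$ be finite and distributive. Then $\Gamma \models_c \qe{s}{t}{d}$ iff
$s \equiv^\Gamma_j t$ for every join-irreducible $j \below d$.
\end{lemma}

\begin{proof}
In every compatible model the $j$-cut contains $\equiv^\Gamma_j$, and $d$ is the
join of the join-irreducibles below it. This gives one direction. Conversely,
let $\R(s,t)$ be the join of the join-irreducibles $j$ with
$s \equiv^\Gamma_j t$. These elements are join-prime, so $\R_j$ is
$\equiv^\Gamma_j$ for each join-irreducible $j$. The other cuts are
intersections of these. Hence $\R$ is a compatible model of $\Gamma$, and it
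refutes the query if the condition fails.
\end{proof}

We now show that the pentagon is undecidable once constructors need not reflect
similarity. The reason is that a binary constructor can then synchronize changes
in its two arguments.

Keep $G$ and $A$ from Subsection \ref{sec:regen}. Take a binary constructor
$\pr{\cdot}{\cdot}$, a constant $k$, and constants $k^x_1,\dots,k^x_6$ for each
$x \in A$. Define three finite sets of pairs, where $x$ ranges over $A$, $r$
over the relators and $\kappa$ over all these constants:
\begin{align*}
E_a &: \quad k^x_1 \sim k^x_2, \quad k^x_3 \sim k^x_4, \quad k^x_5 \sim k^x_6;\\
E_b &: \quad \kappa \cdot x \sim \kappa, \quad
\pr{k^x_2}{k^x_2} \sim \pr{k}{k}, \quad \pr{k^x_4}{k^x_4} \sim \pr{k}{k};\\
E_c &: \quad k \sim k^x_1, \quad k^x_2 \sim k^x_3, \quad k^x_4 \sim k^x_5, \quad
k^x_6 \sim k \cdot x, \quad k \cdot r \sim k.
\end{align*}
Call a triple $(\alpha,\beta,\gamma)$ of congruences on an algebra
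\emph{pentagonal} if they contain $E_a$, $E_b$ and $E_c$ respectively, and
$\alpha \cap \beta \subseteq \gamma \subseteq \beta$.

\begin{lemma}\label{lem:pentagon}
\begin{enumerate}
\item If $w = 1$ in $G$, then $\pr{k}{k \cdot w} \mathrel{\gamma} \pr{k}{k}$ in
every pentagonal triple.
\item There is a pentagonal triple in which this fails for every $w \neq 1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Fix words $u,v$ and a letter $x$, and put
$P_i = \pr{k^x_i \cdot u}{k^x_i \cdot v}$. As $\beta$ contains $E_b \cup E_c$,
each $P_i$ is $\beta$-related to $\pr{k}{k}$. Also
\[
\pr{k \cdot u}{k \cdot v} \mathrel{\gamma} P_1 \mathrel{\alpha} P_2
\mathrel{\gamma} P_3 \mathrel{\alpha} P_4 \mathrel{\gamma} P_5 \mathrel{\alpha}
P_6 \mathrel{\gamma} \pr{k \cdot xu}{k \cdot xv}.
\]
Since $\alpha \cap \beta \subseteq \gamma$, the two ends are $\gamma$-related.
Using this for $\bar x$, and then the relator $\bar x x$, we get
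\[
\pr{k \cdot u}{k \cdot xv} \mathrel{\gamma}
\pr{k \cdot \bar x u}{k \cdot \bar x x v} \mathrel{\gamma}
\pr{k \cdot \bar x u}{k \cdot v}.
\]
By iteration,
$\pr{k}{k \cdot uv} \mathrel{\gamma} \pr{k \cdot \bar u}{k \cdot v}$, where
$\bar u$ is the formal inverse of the word $u$. For every relator $r$ it follows
that
\[
\pr{k}{k \cdot urv} \mathrel{\gamma} \pr{k \cdot \bar u}{k \cdot rv}
\mathrel{\gamma} \pr{k \cdot \bar u}{k \cdot v} \mathrel{\gamma}
\pr{k}{k \cdot uv}.
\]
So relators can be inserted and deleted anywhere in $w$.

\item The algebra has three sorts of elements: \emph{stacks} $(\kappa,t)$ with
$\kappa$ a constant and $t \in G$, \emph{pairs} of stacks, and one element $*$.
A constant $\kappa$ denotes $(\kappa,1)$. We put
$(\kappa,t) \cdot x = (\kappa,tx)$, and the binary constructor maps two stacks
to their pair. All other applications give $*$.

The \emph{block} of a stack is the class of its constant under the equivalence
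generated by $E_a$. Its \emph{phase} is $(x,1)$ for the constants $k^x_2,k^x_3$,
it is $(x,2)$ for $k^x_4,k^x_5$, and it is $0$ for all the others. The
\emph{value} of $(\kappa,t)$ is $xt$ if $\kappa = k^x_6$, and $t$ otherwise. A
pair is \emph{balanced} if its stacks have the same phase. If their values are
$t_1,t_2$, its \emph{quotient} is $t_1^{-1}t_2$.

Our three relations never relate different sorts.
\begin{itemize}
\item $\alpha$ relates stacks with the same block and the same component in
$G$. It relates pairs componentwise.
\item $\beta$ relates stacks with the same phase. The balanced pairs form one
class. Unbalanced pairs are related componentwise.
\item $\gamma$ relates stacks with the same phase and value. It relates balanced
pairs with the same quotient. Unbalanced pairs are related componentwise.
\end{itemize}
A unary constructor preserves blocks and phases and multiplies values on the
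right. The class of a pair is determined by the classes of its stacks. So the
three relations are congruences. By inspection they contain $E_a$, $E_b$ and
$E_c$, and $\gamma \subseteq \beta$.

It remains to check $\alpha \cap \beta \subseteq \gamma$. Distinct
$\alpha$-related stacks have different phases. So $\alpha \cap \beta$ is
equality on stacks and on unbalanced pairs. Now take two distinct
$\alpha$-related balanced pairs. Their phases $\varphi,\varphi'$ are different.
Only one block has constants of both phases, and it has one of each. Thus the
pairs are $((\kappa,t_1),(\kappa,t_2))$ and $((\kappa',t_1),(\kappa',t_2))$.
Both have quotient $t_1^{-1}t_2$, so they are $\gamma$-related.

Finally, $\pr{k}{k \cdot w}$ is balanced with quotient $w$. \qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{th:compatible}
Let $\D$ be a finite qualification domain. If $\D$ is distributive, compatible
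entailment over $\D$ is decidable in polynomial time. Otherwise it is
undecidable, already for one fixed set of assumptions over constants, unary
constructors and at most one binary constructor.
\end{theorem}

\begin{proof}
For distributive $\D$ use Lemma \ref{lem:distributive} and classical congruence
closure. If $\D$ has a sublattice $M_3$, it is regenerative and Theorem
\ref{th:exact} applies.

In the remaining case $\D$ has a sublattice $N_5 = \{0,a,b,c,1\}$. Let $\Gamma$
attach the degrees $a,b,c$ to the pairs in $E_a,E_b,E_c$ respectively. We claim
that
\[
\Gamma \models_c \qe{\pr{k}{k \cdot w}}{\pr{k}{k}}{c}
\quad\Longleftrightarrow\quad w = 1 \text{ in } G.
\]
Since $b \below c \below a \sqcup b$, the cuts $(\R_a,\R_b,\R_c)$ of any
compatible model are pentagonal. Lemma \ref{lem:pentagon}(1) gives the
implication from right to left.

For the converse take the triple of Lemma \ref{lem:pentagon}(2). Assign to
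$0,a,b,c,1$ the total relation, $\alpha$, $\beta$, $\gamma$ and
$\alpha \cap \beta$ respectively. If $1 \neq \top$, assign equality to $\top$.
This assignment turns joins into intersections, because
$\alpha \cap \gamma = \alpha \cap \beta$. So for any two elements $e,e'$ there
is a largest member of $N_5 \cup \{\top\}$ whose relation contains $(e,e')$.
Call it $\R(e,e')$. For $d \in D$, the cut $\R_d$ is the congruence assigned to
the least member of $N_5 \cup \{\top\}$ above $d$. Hence $\R$ is a compatible
model of $\Gamma$ with $\R_c = \gamma$.
\end{proof}

The undecidability proofs for Theorems \ref{th:exact} and \ref{th:compatible} do
not use the finiteness of $\D$. In the other direction, both problems are
decidable over an infinite distributive domain with computable order and
operations, such as a finite product of rational intervals. The degrees in an
instance generate, with $\bot$ and $\top$, a finite distributive sublattice.
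Both procedures can be run there, and their soundness proofs apply to all
$\D$-valued models.

The same constructions settle a question in which no degrees are named. Build
\emph{formulas} from ground atoms $s \sim t$ with $\wedge$ and $\vee$, and
evaluate them in a similarity by $\sqcap$ and $\sqcup$. Let $\mathcal{K}$ be a
class of bounded lattices. A sequent $\varphi \vdash \psi$ is
\emph{$\mathcal{K}$-valid} if the value of $\varphi$ is below that of $\psi$ in
every compatible similarity over a member of $\mathcal{K}$.

\begin{theorem}\label{th:logic}
$\mathcal{K}$-validity of ground sequents is decidable iff every member of
$\mathcal{K}$ is distributive. If some member is not, there are fixed
conjunctions of atoms $\Phi_1,\Phi_2,\Phi_3$ such that $\mathcal{K}$-validity of
\[
\Phi_3 \wedge (\Phi_1 \vee \Phi_2) \ \vdash\ s \sim t
\]
is undecidable, given $s$ and $t$.
\end{theorem}

\begin{proof}
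Suppose that all members are distributive. If all are trivial, every sequent is
valid. Otherwise validity is classical validity. Indeed, a two-valued
countermodel lives in any non-trivial member, and a distributive countermodel is
mapped to a two-valued one by a separating prime filter. Classical validity is
decidable by case distinction and congruence closure.

Suppose that some member contains $N_5$. Let $\Phi_1,\Phi_2,\Phi_3$ be the
conjunctions of $E_a$, of $E_b \cup E_c$ and of $E_c$. Take
$s = \pr{k}{k \cdot w}$ and $t = \pr{k}{k}$. Let the $\Phi_i$ have values $e_i$
in some $\R$, and put $e = e_3 \sqcap (e_1 \sqcup e_2)$. Then
$e_2 \below e \below e_1 \sqcup e_2$, so $(\R_{e_1},\R_{e_2},\R_e)$ is
pentagonal. Hence the sequent is valid if $w = 1$. If $w \neq 1$, the model from
Theorem \ref{th:compatible} refutes it, since there $e \atleast c$ and
$c \nbelow \R(s,t)$.

In the remaining case all members are modular, and one contains $M_3$, with
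atoms $y,q,p$. Form $\Gamma_S$ for the relay of Example \ref{ex:regen}(1). Let
$\Phi_1,\Phi_2,\Phi_3$ be the conjunctions of its atoms of degree $y$, $q$ and
$p$ respectively. Take $s = \kappa_0 \cdot w$ and $t = \kappa_0$. Given values
$e_i$ as before, put
\[
y' = e_1, \qquad q' = e_2 \sqcap (e_1 \sqcup e_3), \qquad
p' = e_3 \sqcap (e_1 \sqcup e_2).
\]
By modularity,
$y' \sqcup q' = (e_1 \sqcup e_2) \sqcap (e_1 \sqcup e_3) = y' \sqcup p'$. So the
relay relabelled by $y',q',p'$ satisfies (b), and $\R$ satisfies the relabelled
assumptions. If $w = 1$, Lemma \ref{lem:derive} gives $\R(s,t) \atleast p'$, so
the sequent is valid. If $w \neq 1$, the model of Lemma \ref{lem:model} refutes
it: the left side is above $p$ and the right side is $y$.
\end{proof}

Theorem \ref{th:logic} covers the class of all ortholattices, the class of all
orthomodular lattices, and the lattice of closed subspaces of any Hilbert space
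of dimension at least two. By contrast, propositional orthologic is decidable in
polynomial time, even with axioms \cite{GK24}. The theorem concerns the reading
in which transitivity and congruence are lattice inequalities formed with
$\wedge$. It says nothing about other notions of quantum equality.

\subsection{Comparison to Related Approaches}

\begin{enumerate}
\item The transformation of \cite{CRR08} computes similarity by clauses for
$\sim$. Add symmetry and transitivity clauses with attenuation $\top$, and a
fact with attenuation $d$ for each assumption of degree $d$. Then
$\qe{s}{t}{j}$, for $j \neq \bot$, is derivable in Qualified Horn Logic iff
$s \equiv^\Gamma_j t$. By Lemma \ref{lem:distributive}, the join of the
derivable degrees is the degree forced by $\Gamma$ in compatible models, when
$\D$ is finite and distributive. By Theorem \ref{th:compatible}, no sound,
complete and terminating procedure can do this over a non-distributive domain.

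\item Fuzzy equational logic \cite{BV05} and the quantitative theories of
\cite{EK24} use residuated lattices or quantales. There the operation in the
transitivity law distributes over joins. When that operation is $\sqcap$, only
distributive lattices arise. Lemma \ref{lem:distributive} is the familiar
cut-by-cut argument for this situation, and we claim no novelty for it.

\item Braunfeld \cite{Bra16} studied lattice-valued ultrametric spaces, which
are similarity spaces with the order reversed, and showed that their
amalgamation property is governed by distributivity. Failure of amalgamation
explains why new terms can raise the similarity of old ones. It does not by
itself give undecidability, as exact entailment over $N_5$ shows.

\item Simultaneous rigid $E$-unification also involves several congruences, and
it is undecidable \cite{DV96}, even with two variables \cite{Vea97}. Its
difficulty is the search for a substitution, and its ground instances are
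polynomial. Our problems have no variables. Their difficulty comes from law
(\ref{eq:cuts}), which ties the congruences together.

\item Law (\ref{eq:cuts}) acts like a functional dependency. The closest earlier
result in spirit is the undecidability of implication for functional and
inclusion dependencies \cite{Mit83,CV85}, also proved through word problems. In
our setting the dependencies are fixed by $\D$, and we determine for which $\D$
they are harmful. The pairs of stacks in Lemma \ref{lem:pentagon} follow
Mihailova's fibre product \cite{Mih58}. The set $K$ in Subsection
\ref{sec:regen} is the standard homology cover of a graph modulo $2$.
\end{enumerate}

\subsection{A Saturation Example}\label{sec:example}

Let $\D = N_5$, and consider the assumptions
\[
\begin{array}{lll}
\qe{\mathtt{cat}}{\mathtt{lynx}}{a}, &
\qe{\mathtt{cat}}{\mathtt{tabby}}{b}, &
\qe{\mathtt{cat}}{\mathtt{ocelot}}{c},\\[2pt]
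\qe{\mathtt{young(lynx)}}{\mathtt{kitten}}{a}, &
\qe{\mathtt{young(tabby)}}{\mathtt{kitten}}{b}. &
\end{array}
\]
We ask how similar \texttt{young(ocelot)} is to \texttt{kitten}. On the input
subterms, $\R^O$ gives only the degree $b$, through \texttt{young(tabby)}.

However, $O$ has a defect. The term \texttt{cat} is $a$-similar to \texttt{lynx}
and $b$-similar to \texttt{tabby}, but no term with root \texttt{young} is
related in the same way to \texttt{young(lynx)} and \texttt{young(tabby)}.
Saturation adds \texttt{young(cat)}. This term is similar to \texttt{kitten} to
both degrees $a$ and $b$, hence to degree $a \sqcup b = \top$. It is also
$c$-similar to \texttt{young(ocelot)}. So the answer rises from $b$ to $c$.

No higher degree is forced. To see this, interpret \texttt{kitten} as
\texttt{young(cat)} and extend the least similarity on the other four constants
positionwise. Thus the best answer depends on a term that occurs neither in the
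assumptions nor in the query. Over a regenerative domain, no computable bound on
the size of such terms exists.

\section{Conclusions}\label{sec:concl}

Similarity between symbols can be computed over any finite qualification domain.
Once ground terms may be declared similar, the lattice decides whether
similarity can be computed at all. For finite lattices there is nothing between
polynomial time and undecidability. The boundary is distributivity for
compatible similarities, and regenerativity for exact ones. The two boundaries
agree on modular lattices, and the pentagon separates them.

Three questions are left open. We have not classified exact entailment over
infinite lattices that are neither distributive nor regenerative. Our pentagon
construction needs a binary constructor, so compatible entailment with unary
constructors only is also unclassified for lattices that are neither
distributive nor regenerative. Finally, all our terms are ground. A resolution
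procedure for similarity assumptions would also have to solve constraints with
variables, and the present results only delimit the domains in which that can be
decidable.

\begin{thebibliography}{99}

\bibitem{AP20} H. A\"it-Kaci and G. Pasi. Fuzzy lattice operations on
first-order terms over signatures with similar constructors: a constraint-based
approach. \emph{Fuzzy Sets and Systems}, 391:1--46, 2020.

\bibitem{BV05} R. B\v{e}lohl\'avek and V. Vychodil. \emph{Fuzzy Equational
Logic}. Springer, 2005.

\bibitem{Boo59} W.W. Boone. The word problem. \emph{Annals of Mathematics},
70(2):207--265, 1959.

\bibitem{Bra16} S. Braunfeld. The lattice of definable equivalence relations in
homogeneous $n$-dimensional permutation structures. \emph{Electronic Journal of
Combinatorics}, 23(4), 2016.

\bibitem{CRR08} R. Caballero, M. Rodr\'iguez-Artalejo and C.A. Romero-D\'iaz.
Similarity-based reasoning in qualified logic programming. In \emph{PPDP'08}.
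ACM, 2008. Revised edition, arXiv, 2010.

\bibitem{CV85} A.K. Chandra and M.Y. Vardi. The implication problem for
functional and inclusion dependencies is undecidable. \emph{SIAM Journal on
Computing}, 14(3):671--677, 1985.

\bibitem{DP02} B.A. Davey and H.A. Priestley. \emph{Introduction to Lattices and
Order}. Cambridge University Press, second edition, 2002.

\bibitem{DV96} A. Degtyarev and A. Voronkov. The undecidability of simultaneous
rigid $E$-unification. \emph{Theoretical Computer Science}, 166:291--300, 1996.

\bibitem{DST80} P.J. Downey, R. Sethi and R.E. Tarjan. Variations on the common
subexpression problem. \emph{Journal of the ACM}, 27(4):758--771, 1980.

\bibitem{DKMP20} B. Dundua, T. Kutsia, M. Marin and C. Pau. Constraint solving
over multiple similarity relations. In \emph{FSCD 2020}, LIPIcs 167, article 30,
2020.

\bibitem{EK24} G. Ehling and T. Kutsia. Solving quantitative equations. In
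\emph{IJCAR 2024}. Springer, 2024.

\bibitem{FJN95} R. Freese, J. Je\v{z}ek and J.B. Nation. \emph{Free Lattices}.
American Mathematical Society, 1995.

\bibitem{GK24} S. Guilloud and V. Kun\v{c}ak. Orthologic with axioms.
\emph{Proceedings of the ACM on Programming Languages}, 8(POPL), 2024.

\bibitem{Koz77} D. Kozen. Complexity of finitely presented algebras. In
\emph{STOC'77}, pages 164--177. ACM, 1977.

\bibitem{Mih58} K.A. Mihailova. The occurrence problem for direct products of
groups. \emph{Doklady Akademii Nauk SSSR}, 119:1103--1105, 1958.

\bibitem{Mit83} J.C. Mitchell. The implication problem for functional and
inclusion dependencies. \emph{Information and Control}, 56(3):154--173, 1983.

\bibitem{NO80} G. Nelson and D.C. Oppen. Fast decision procedures based on
congruence closure. \emph{Journal of the ACM}, 27(2):356--364, 1980.

\bibitem{RR08} M. Rodr\'iguez-Artalejo and C.A. Romero-D\'iaz. Quantitative
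logic programming revisited. In \emph{FLOPS'08}, LNCS 4989, pages 272--288.
Springer, 2008.

\bibitem{Ses02} M.I. Sessa. Approximate reasoning by similarity-based SLD
resolution. \emph{Theoretical Computer Science}, 275:389--426, 2002.

\bibitem{VE86} M.H. van Emden. Quantitative deduction and its fixpoint theory.
\emph{Journal of Logic Programming}, 3(1):37--53, 1986.

\bibitem{Vea97} M. Veanes. The undecidability of simultaneous rigid
$E$-unification with two variables. In \emph{Kurt G\"odel Colloquium (KGC'97)},
LNCS 1289. Springer, 1997.

\end{thebibliography}
\end{document}
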